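# Sharp thresholds for the oracle property in subgroup analysis for multi-response regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Concave pairwise fusion is widely used to find latent subgroups in a regression. For $q$ responses, $p$ covariates and $K$ subgroups of size at least $m$, Wu, Zhou and Zheng proved that the oracle estimator is a local minimizer of the fusion criterion when $\lambda\gg q\sqrt{(K+p)n\log n}/m$. We lower this requirement to the order $\sqrt{q\log n}/m$. For Gaussian errors with any covariance, we find the critical $\lambda$ with its exact constant. Such a result does not say which local minimizer is the oracle. For bounded $K$, we show that an information criterion selects it down to the minimax separation threshold, again with the exact constant. Here $q$ is arbitrary and $p/n$ may tend to any limit below one. A polynomial-time algorithm attains the threshold when the covariates explain a small fraction of the intercepts. When $q\gg\log n$, the global minimizer of the fusion criterion cannot attain it.

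**Keywords:** multi-response regression; subgroup analysis; concave penalties; oracle property; exact recovery

## 1 Introduction

Populations in medical and genomic studies often consist of subgroups that are not recorded in the data. When several outcomes and many covariates are measured on each subject, one would like to fit the regression as if the subgroups were known. An estimator that coincides with this ideal fit, with probability tending to one, has the oracle property.

Ma and Huang [1] gave each subject its own intercept and fused the intercepts with a concave penalty such as SCAD [2] or MCP [3]. Wu, Zhou and Zheng [4] carried the method over to $q$ responses. Their main result, Theorem 3.2 of Ref. [4], assumes regularity of the design and a smallest group size $m\gg q\sqrt{(K+p)n\log n}$. It states that the oracle estimator is a local minimizer if the intercepts are separated by a multiple of $\lambda$ and

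$$\lambda\gg\phi_n\asymp q\sqrt{(K+p)n\log n}/m .$$

Guarantees of this form remain in use [5]. They do not determine which values of $\lambda$ work, and they do not identify the good local minimizer. Stokell et al. [6], who proved a global result for a different penalty, pointed out that such local statements can hold when no estimator recovers the groups.

Sharper results are known for related problems. For Gaussian mixtures without covariates, the exact recovery threshold was found by Ndaoud [7] and by X. Chen and Yang [8]. J. Chen and Yang [9] refined it to a pairwise condition for unequal groups. Papailiopoulos [10] showed that greedy bit flips attain the threshold for a binary vector sent through a known square Gaussian channel. These results do not cover our model. Its intercepts are unknown, and regressing out many covariates destroys both the clustered form of the mean and the independence of the errors.

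This article makes two contributions. First, we prove the conclusion of Ref. [4] for $\lambda$ smaller by a factor $\sqrt{q(K+p)n}$, and we locate the exact point at which it fails. Second, we replace existence by a specified local minimizer, which equals the oracle estimator down to the minimax threshold. For equal groups and Gaussian covariates whose law does not depend on the group, the squared threshold is

$$\frac{4\sigma^2\log n}{1-p/n}\left(1+\sqrt{1+\frac{Kq}{n\log n}}\right).$$

At $p=0$ this is the threshold of Ref. [8]. To our knowledge, its dependence on the covariates is new.

Several tools are borrowed. The certificate for fusion in Lemma A.1 comes from convex clustering [11, 12], where Dunlap and Mourrat [12] also found a factor $\sqrt2$ for high-dimensional spheres. Centering the noise Gram matrix is standard in mixture problems [7, 8]. The local search is Hartigan's [13], and the plan of proving uniform descent in a Hamming ball appears in Ref. [10].

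Section 2 gives the model, the estimator and the algorithm. Section 3 states the theory, Section 4 applies it to Gaussian covariates, and Section 5 concludes. All proofs are in the Appendix.

## 2 Subgroup identification via concave pairwise fusion

### 2.1 Model setting

We observe

$$Y=XB^0+C^0+E,\qquad C^0=W\alpha^0. \tag{1}$$

Here $Y$ is $n\times q$, $X$ is a fixed $n\times p$ design, and $E$ has rows $e_i$. The matrix $W$ is the $n\times K$ indicator matrix of an unknown partition $\psi=(\psi_1,\dots,\psi_K)$ with $K\ge2$, and $\alpha^0$ has rows $\alpha_k^0$. We assume that $(W,X)$ has full column rank. For a matrix $C$ with rows $c_i$, the criterion of Ref. [4] is

$$Q_n(C,B;\lambda)=\frac12\|Y-XB-C\|_F^2+\sum_{i<j}P_\lambda(\|c_i-c_j\|). \tag{2}$$

The oracle estimator $(\widehat C^{\rm or},\widehat B^{\rm or})$, with $\widehat C^{\rm or}=W\widehat\alpha^{\rm or}$, is the least squares fit of $Y$ on $(W,X)$.

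### 2.2 Estimator and algorithm

Let $K(C)$ be the number of distinct rows of $C$, and let $\bar K$ be an upper bound on $K$. Define

$$\mathrm{IC}(C,B)=\frac{\|Y-XB-C\|_F^2}{n-p-K(C)}+K(C)\gamma_n,\qquad \gamma_n=\left(1+\sqrt{q/n}\right)\log\log n. \tag{3}$$

Consider the pairs with $K(C)\le\bar K$ that are local minimizers of (2) for some $\lambda>0$. Our estimator $(\widehat C,\widehat B)$ minimizes (3) among them. It is defined arbitrarily if there is no minimizer.

For a partition $\psi'$ with indicator matrix $W'$, let $\mathrm{RSS}(\psi')$ be the residual sum of squares of $Y$ on $(W',X)$. Let $M_1$ project onto the orthogonal complement of the columns of $(\mathbf 1,X)$. The following algorithm takes polynomial time for fixed $\bar K$. Steps 1 and 2 are run for each $K'=1,\dots,\bar K$.

1. Let $l_1\ge l_2\ge\cdots$ be the eigenvalues of $M_1YY^\top M_1$. Form $F\in\mathbb R^{n\times K'}$, whose $j$th column is the $j$th unit eigenvector times $\sqrt{l_j-l_{K'+1}}$. Try every choice of $K'$ rows of $F$ as centers, and assign each row to a nearest center. Keep the partition with the smallest sum of squared distances.
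2. Among the moves of one subject that leave no group empty, make the one that lowers RSS most. Repeat until no move lowers RSS or $n^2$ moves have been made.
3. Of the $\bar K$ resulting least squares fits, return the one with the smallest IC.

## 3 Theoretical properties

### 3.1 Notation and conditions

Write $n_k=|\psi_k|$, $m=\min_kn_k$ and $\eta=1-(p+K)/n$. Let $H$ and $H_X$ project onto the column spaces of $(W,X)$ and $X$. Put $M=I-H_X$ and $\Gamma=W^\top MW$. Coordinate vectors are denoted by $\iota_j$, and $\|\cdot\|_2$ is the operator norm. Define

$$v_{kl}=(\iota_k-\iota_l)^\top\Gamma^{-1}(\iota_k-\iota_l)\ge \frac1{n_k}+\frac1{n_l}\ge\frac4n, \tag{4}$$

$$b_n=\min_{k\ne l}\|\alpha_k^0-\alpha_l^0\|,\qquad \widehat b=\min_{k\ne l}\|\widehat\alpha_k^{\rm or}-\widehat\alpha_l^{\rm or}\|.$$

Limits are taken as $n\to\infty$. The number $\varepsilon\in(0,1)$ and the positive constants $a,\sigma,\kappa_0,\bar K$ are fixed.

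**Condition 3.1** The function $P_\lambda$ is concave and nondecreasing on $[0,\infty)$ and constant on $[a\lambda,\infty)$. At zero it has value $0$ and right derivative $\lambda$.

**Condition 3.2** The rows $e_i$ are independent $N(0,\Sigma)$, with $0<\|\Sigma\|_2\le\sigma^2$.

**Condition 3.3** We have $m\ge\log n$, $\eta\ge\kappa_0$ and $\max_{i,j}|(I-H-\eta I)_{ij}|\to0$.

**Condition 3.4** We have $K\le\bar K$, $m\ge\kappa_0n$ and $\eta\ge\kappa_0$. Moreover:

(a) $\|Mu\|^2\ge\kappa_0\|u\|^2$ whenever $u\in\mathbb R^n$ has at most $\bar K^2$ distinct entries.

(b) There is a fixed nondecreasing function $\omega$ with $\omega(0+)=0$ such that $\big|\|(I-H)u\|^2-\eta\|u\|^2\big|\le\omega(s/n)\|u\|^2$ whenever $u$ has at most $s$ nonzero entries, $1\le s\le n$.

SCAD and MCP satisfy Condition 3.1. The design assumptions of Ref. [4] imply Condition 3.3, since they give $\max_{i,j}|H_{ij}|=O((1+p)/m)\to0$ and $\eta\to1$. Condition 3.4 also implies it, by taking $s=2$. Part (a) prevents the covariates from imitating a group structure, so it excludes discrete covariates. Part (b) says that small sets of subjects have nearly uniform leverage. Section 4 verifies both parts for Gaussian covariates.

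### 3.2 Main results

Under Condition 3.2, define

$$\lambda_*=\sqrt\eta\,\max\left\{\frac{\sqrt{2\operatorname{tr}\Sigma}}{m},\ \ \mathbb E\max_k\max_{i\in\psi_k}\frac{\|e_i\|}{n_k}\right\}. \tag{5}$$

Let $\mathcal L_\lambda$ be the event that the oracle estimator is a local minimizer of $Q_n(\cdot,\cdot\,;\lambda)$.

**Theorem 3.1** Suppose Condition 3.1 holds.

(i) Suppose each column $z$ of $E$ satisfies $\Pr(|u^\top z|>x)\le2e^{-\kappa_1x^2}$ for all unit vectors $u$ and all $x>0$. Put $\tau_n=\sqrt{6q\log n/\kappa_1}$. If

$$\lambda>2\tau_n/m\quad\text{and}\quad b_n>a\lambda+\tau_n\max_{k\ne l}\sqrt{v_{kl}},$$

then the oracle estimator is a strict local minimizer with probability at least $1-3/n$.

(ii) Suppose Conditions 3.2 and 3.3 hold. Then

$$\Pr(\mathcal L_\lambda)\to0\quad\text{if }\lambda\le(1-\varepsilon)\lambda_*,$$

$$\Pr(\mathcal L_\lambda)\ge\Pr(\widehat b>a\lambda)-o(1)\quad\text{if }\lambda\ge(1+\varepsilon)\lambda_* .$$

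In the second case, $\Pr(\mathcal L_\lambda)=\Pr(\widehat b>a\lambda)+o(1)$ if $P_\lambda$ is strictly increasing on $[0,a\lambda]$, as for SCAD and MCP.

(iii) Under Condition 3.2, $\Pr(\widehat b\le a\lambda)\le K^2a\lambda\sqrt{n/\operatorname{tr}\Sigma}$ for every $\alpha^0$.

Part (i) uses the noise condition of Ref. [4], and it restricts the design and group sizes only through the two displayed inequalities. Under the assumptions of Ref. [4], $v_{kl}=O(1/m)$, so both $\tau_n/m$ and $\tau_n\sqrt{v_{kl}}$ are $O(\phi_n)$. Thus (i) contains its Theorem 3.2, with the margin of order $\phi_n$ in $b_n>a\lambda$ that the proof there uses.

Part (ii) gives the exact boundary. For equal groups and $\Sigma=\sigma^2I$,

$$m\lambda_*\sim\sigma\sqrt{2\eta\log n}\ \ \text{ if }q\ll\log n,\qquad m\lambda_*\sim\sigma\sqrt{2\eta q}\ \ \text{ if }q\gg\log n.$$

In the first regime, fusion fails because one subject leaves its group. In the second, a whole group spreads out.

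**Remark 3.1** Under Condition 3.4, $\lambda_*=O(\sqrt{\operatorname{tr}\Sigma\,\log n}/n)$. Parts (ii) and (iii) then give $\Pr(\mathcal L_{2\lambda_*})\to1$ even if all the $\alpha_k^0$ coincide. Local minimality alone therefore cannot identify subgroups. In our estimator, criterion (3) does this.

For $k\ne l$, define $b_{kl}>0$ by

$$b_{kl}^2=\frac{4\sigma^2\log n}{\eta}\left(1+\sqrt{1+\frac{\eta\,q\,v_{kl}}{2\log n}}\right). \tag{6}$$

**Theorem 3.2** Suppose Conditions 3.1, 3.2 and 3.4 hold, $q$ is arbitrary, and

$$\|\alpha_k^0-\alpha_l^0\|\ge(1+\varepsilon)b_{kl}\quad\text{for all }k\ne l. \tag{7}$$

Then

$$\Pr\{(\widehat C,\widehat B)=(\widehat C^{\rm or},\widehat B^{\rm or})\}\to1 .$$

More precisely, with probability tending to one, the oracle estimator is the unique minimizer of IC among all pairs with $K(C)\le\bar K$. It is also a strict local minimizer of (2) for $\lambda=2\lambda_*$ and for every $\lambda$ with $(1+\varepsilon)\lambda_*\le\lambda\le(1-\varepsilon)b_n/a$.

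The estimator uses neither $K$ nor $\Sigma$. The next theorem shows that (7) cannot be relaxed, even for one pair of groups.

**Theorem 3.3** Let $(X,\psi)$ satisfy Condition 3.4, let Condition 3.2 hold with $\Sigma=\sigma^2I$, and fix $k\ne l$. Let $\Theta_{kl}$ consist of the parameters $(\psi',\alpha,B)$ such that $\psi'$ differs from $\psi$ in at most $n/\log n$ labels, $\|\alpha_k-\alpha_l\|\ge(1-\varepsilon)b_{kl}$, and all other pairs satisfy (7). Then

$$\sup_{(\widetilde C,\widetilde B)}\ \inf_{\Theta_{kl}}\ \Pr\{(\widetilde C,\widetilde B)=(\widehat C^{\rm or},\widehat B^{\rm or})\}\to0,$$

where the supremum is over all estimators and the oracle estimator uses $\psi'$.

Let $\bar C$ denote $C^0$ with its column means removed.

**Proposition 3.1** Assume the conditions of Theorem 3.2 and $\|\bar C\|_F^2\le Lnb_n^2$ for a fixed $L$. There is $\kappa>0$, depending only on $\kappa_0,\bar K,\omega,L$, with the following property. If $\|(I-M_1)\bar C\|_F^2\le\kappa\|\bar C\|_F^2$, then the algorithm of Section 2.2 returns the oracle estimator with probability tending to one.

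**Proposition 3.2** Suppose Conditions 3.1, 3.2 and 3.4 hold and

$$b_n^2\le(4-\varepsilon)\,\eta\operatorname{tr}\Sigma\cdot m/\max_kn_k .$$

Then, with probability tending to one, there is no $\lambda>0$ for which the oracle estimator is a global minimizer of (2).

If $\Sigma=\sigma^2I$ and $q\gg\log n$, then $b_{kl}^2=o(q)$. Global minimization of (2) then misses the optimal separation by an unbounded factor, for every penalty satisfying Condition 3.1.

## 4 Application to Gaussian covariates

Let the rows of $X$ be independent of each other and of $E$, with $x_i\sim N(\nu_k,\Omega)$ for $i\in\psi_k$ and $\Omega$ positive definite. Unequal means $\nu_k$ allow the covariates to be confounded with the groups.

**Proposition 4.1** Suppose $K\le\bar K$, $m\ge\kappa_2n$, $p\le(1-\kappa_2)n$ and $\max_k\nu_k^\top\Omega^{-1}\nu_k\le1/\kappa_2$, for a fixed $\kappa_2>0$. Then Condition 3.4 holds with probability tending to one, with $\kappa_0$ and $\omega$ depending only on $\kappa_2$ and $\bar K$. With $\Delta_{kl}^2=(\nu_k-\nu_l)^\top\Omega^{-1}(\nu_k-\nu_l)$,

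$$b_{kl}^2=(1+o_P(1))\frac{4\sigma^2\log n}{1-p/n}\left\{1+\sqrt{1+\frac{q}{2\log n}\left(\frac1{n_k}+\frac1{n_l}+\frac{\Delta_{kl}^2}{n}\right)}\right\}. \tag{8}$$

If the $\nu_k$ are equal, then $\|(I-M_1)\bar C\|_F^2=(p/n+o_P(1))\|\bar C\|_F^2$.

The results of Section 3 therefore apply conditionally on $X$. At $p=0$, formula (8) is the pairwise bound of Ref. [9]. Covariate adjustment multiplies it by $1/(1-p/n)$. Confounding has a further cost, which is visible only when $q$ is at least of order $n\log n$.

Without confounding, Proposition 3.1 applies whenever $\|\bar C\|_F^2\le Lnb_n^2$ and $p/n$ is below a positive constant. This constant does not depend on $\varepsilon$, so the sharp factor $1/(1-p/n)$ is attained in polynomial time in that range.

## 5 Conclusions

We have found the critical tuning parameter at which the oracle estimator becomes a local minimizer, and the critical separation at which it can be identified. The second result needs Gaussian errors, a bounded number of groups and Condition 3.4. It is minimax over $\|\Sigma\|_2\le\sigma^2$, and need not be optimal for a particular anisotropic $\Sigma$. Without covariates, Ref. [9] allows $K$ to grow, which Theorem 3.2 does not. We have not proved polynomial-time attainability for large $p/n$ or strong confounding, and we make no claim about the ADMM iterates of Ref. [4].

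## References

[1] Ma S, Huang J. A concave pairwise fusion approach to subgroup analysis. Journal of the American Statistical Association, 2017, 112: 410–423.

[2] Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association, 2001, 96: 1348–1360.

[3] Zhang C H. Nearly unbiased variable selection under minimax concave penalty. Annals of Statistics, 2010, 38: 894–942.

[4] Wu J, Zhou J, Zheng Z. Subgroup analysis for multi-response regression. Journal of University of Science and Technology of China, 2021, 51(3): 216–227.

[5] Xu Z, Li D, Zheng Z. Robust subgroup analysis for heterogeneous censored data. arXiv:2607.11389, 2026.

[6] Stokell B G, Shah R D, Tibshirani R J. Modelling high-dimensional categorical data using nonconvex fusion penalties. Journal of the Royal Statistical Society Series B, 2021, 83: 579–611.

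[7] Ndaoud M. Sharp optimal recovery in the two component Gaussian mixture model. Annals of Statistics, 2022, 50: 2096–2126.

[8] Chen X, Yang Y. Cutoff for exact recovery of Gaussian mixture models. IEEE Transactions on Information Theory, 2021, 67: 4223–4238.

[9] Chen J, Yang Y. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

[10] Papailiopoulos D. Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405, 2026.

[11] Chiquet J, Gutierrez P, Rigaill G. Fast tree inference with weighted fusion penalties. Journal of Computational and Graphical Statistics, 2017, 26: 205–216.

[12] Dunlap A, Mourrat J C. Sum-of-norms clustering does not separate nearby balls. Journal of Machine Learning Research, 2024, 25.

[13] Hartigan J A. Clustering Algorithms. New York: Wiley, 1975.

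[14] Vershynin R. High-Dimensional Probability. Cambridge University Press, 2018.

[15] Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press, 2013.

[16] Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000, 28: 1302–1338.

[17] Halko N, Martinsson P G, Tropp J A. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review, 2011, 53: 217–288.

## Appendix

We use the Slepian and Sudakov–Fernique inequalities and the following standard facts [14–16].

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$.
- The unit sphere of $\mathbb R^d$ has a net of at most $9^d$ points on which $\max|u^\top Au|\ge\|A\|_2/2$ for every symmetric $A$.
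- Let $Z$ be a sum of $q$ independent $\chi^2_1$ variables with weights in $[0,1]$. Each of the events $Z-\mathbb EZ>2\sqrt{qy}+2y$ and $Z-\mathbb EZ<-2\sqrt{qy}$ has probability at most $e^{-y}$.

### A.1 Proof of Theorem 3.1

Let $R=(I-H)E$ be the oracle residual matrix, with rows $r_i$. Then $X^\top R=0$ and $\sum_{i\in\psi_k}r_i=0$. A *flow* on $\psi_k$ is a family of vectors $z_{ij}=-z_{ji}$, $i,j\in\psi_k$, with $\sum_jz_{ij}=r_i$. Its size is $\max_{i,j}\|z_{ij}\|$.

**Lemma A.1** (a) If $\widehat b>a\lambda$ and every group has a flow of size less than $\lambda$, then the oracle estimator is a strict local minimizer.

(b) If $\widehat b>0$ and $\mathcal L_\lambda$ occurs, then $P_\lambda(\widehat b)=P_\lambda(a\lambda)$, and for every $k$,

$$\lambda n_k\ge\max\Big\{\max_{i\in\psi_k}\|r_i\|,\ \sqrt{2V_k/n_k}\Big\},\qquad V_k=\sum_{i\in\psi_k}\|r_i\|^2 .$$

*Proof.* Perturb $(C,B)$ by $(U,G)$, where $U$ has rows $u_i$. Apart from the between-group penalties, $Q_n$ changes by

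$$\tfrac12\|U+XG\|_F^2-\langle R,U\rangle+{\sum}^{*}P_\lambda(\|u_i-u_j\|), \tag{A1}$$

where $\sum^*$ runs over pairs $i<j$ in the same group.

(a) Small perturbations leave the between-group penalties unchanged. Let $\lambda'<\lambda$ bound the sizes of the flows. Then

$$\langle R,U\rangle={\sum}^*z_{ij}^\top(u_i-u_j)\le\lambda'{\sum}^*\|u_i-u_j\|,$$

while $P_\lambda(t)>\lambda't$ for small $t>0$. So (A1) is positive if $U$ is not constant on groups. Otherwise it equals $\|U+XG\|_F^2/2$, which is positive for $(U,G)\ne0$ by the rank assumption.

(b) Replace $\widehat C^{\rm or}$ by $(1-t)\widehat C^{\rm or}$. The loss rises by $O(t^2)$ and no penalty increases. If $P_\lambda(\widehat b)<P_\lambda(a\lambda)$, concavity gives $P_\lambda'(\widehat b+)>0$, and some penalty falls by at least $t\widehat bP_\lambda'(\widehat b+)$. This contradicts $\mathcal L_\lambda$.

The between-group penalties are therefore maximal, so (A1) is an upper bound on the change in $Q_n$. Using $P_\lambda(t)\le\lambda t$ and scaling $U$ to zero gives $\langle R,U\rangle\le\lambda\sum^*\|u_i-u_j\|$ for all $U$.

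A single nonzero row $u_i=r_i$ gives $\|r_i\|\le\lambda n_k$. Next take $u_i=r_i$ on $\psi_k$ and zero elsewhere. Since $\sum_{i<j}\|r_i-r_j\|^2=n_kV_k$ within $\psi_k$, the Cauchy–Schwarz inequality gives $V_k\le\lambda\sqrt{n_k^3V_k/2}$. ∎

**Lemma A.2** For $t>0$, put $R_k=\max_{i\in\psi_k}\|r_i\|$ and $F_k=n_k^{-2}\sum_{i,j\in\psi_k}(\|r_i-r_j\|-t)_+$. Then $\psi_k$ has a flow of size at most

$$\{\max(R_k,t)+4\sqrt{R_kF_k}\}/n_k .$$

*Proof.* All sums are over $\psi_k$. Call $i$ bad if $n_k^{-1}\sum_j(\|r_i-r_j\|-t)_+>\sqrt{R_kF_k}$, and good otherwise. By Markov's inequality, the fraction $\pi$ of bad indices satisfies $\pi R_k\le\sqrt{R_kF_k}$.

Define an antisymmetric family $\zeta_{ij}$ as follows. For two good indices, $\zeta_{ij}$ is the projection of $r_i-r_j$ onto the ball of radius $t$ about zero. For $i$ bad and $j$ good, $\zeta_{ij}=r_i$. For two bad indices, $\zeta_{ij}=0$. Put

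$$d_i=r_i-n_k^{-1}\sum_j\zeta_{ij}=n_k^{-1}\sum_j(r_i-r_j-\zeta_{ij}).$$

For bad $i$, $d_i=\pi r_i$. For good $i$, the second expression gives $\|d_i\|\le\sqrt{R_kF_k}+\pi R_k$. Hence $\|d_i\|\le2\sqrt{R_kF_k}$ for all $i$. Since $\sum_id_i=0$, the family $z_{ij}=(\zeta_{ij}+d_i-d_j)/n_k$ is a flow of the required size. ∎

*Part (i).* Integrating the tail bound gives $\mathbb E\exp\{\kappa_1(u^\top z)^2/2\}\le3$ for $\|u\|\le1$. Convexity then gives $\mathbb E\exp\{\kappa_1\|E^\top u\|^2/(2q)\}\le3$, so $\Pr(\|E^\top u\|>\tau_n)\le3n^{-3}$.

Apply this to the $n$ residuals and to the pairwise contrasts of $\widehat\alpha^{\rm or}-\alpha^0=\Gamma^{-1}W^\top ME$. With probability at least $1-3/n$, all $\|r_i\|\le\tau_n$ and $\widehat b\ge b_n-\tau_n\max\sqrt{v_{kl}}$. Now use Lemma A.1(a) with $z_{ij}=(r_i-r_j)/n_k$.

*Part (ii).* Write $\varsigma^2=\|\Sigma\|_2$, $w_i=1/n_k$ for $i\in\psi_k$, and $\mu_n=\mathbb E\max_iw_i\|e_i\|$. Let $g_i$ be independent standard normal variables, independent of $E$. Projecting on a top eigenvector of $\Sigma$ gives

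$$\mu_n\ge\varsigma\,\mathbb E\max_iw_ig_i\gtrsim\varsigma\sqrt{\log m}/m. \tag{A2}$$

Put $\tilde r_i=r_i/\sqrt{1-H_{ii}}$. For $i\ne j$, the cross-covariance of $\tilde r_i$ and $\tilde r_j$ is $\Sigma$ times a number bounded in absolute value by some $\delta_n\to0$.

Compare the processes $w_ix^\top\tilde r_i$ and $w_ix^\top e_i$, indexed by $i$ and unit vectors $x$. Their increment variances agree when $i=j$. Otherwise they differ by at most $\delta_n\varsigma^2(w_i^2+w_j^2)$. Adding $\sqrt{\delta_n}\varsigma w_ig_i$ to either process thus makes its increments dominate those of the other. The Sudakov–Fernique inequality and (A2) give

$$\big|\mathbb E\max_iw_i\|\tilde r_i\|-\mu_n\big|\le\sqrt{\delta_n}\,\mu_n .$$

As functions of the standardized errors, $\max_iw_i\|r_i\|$ is $(\varsigma/m)$-Lipschitz and $\sqrt{V_k}$ is $\varsigma$-Lipschitz. Since $m\to\infty$, we obtain, for a smallest group $k_0$,

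$$\max_kR_k/n_k=(1+o_P(1))\sqrt\eta\,\mu_n,\qquad V_{k_0}=(1+o_P(1))\,\eta m\operatorname{tr}\Sigma. \tag{A3}$$

As $\widehat b>0$ almost surely, Lemma A.1(b) proves the first assertion.

For the second, take $t=(1+\varepsilon/2)m\lambda_*$ in Lemma A.2. Uniformly in $i,j$, we have $\mathbb E\|r_i-r_j\|\le\sqrt{(2\eta+o(1))\operatorname{tr}\Sigma}\le t$ for large $n$. Also $\|r_i-r_j\|$ has variance at most $2\varsigma^2$. Hence $\mathbb EF_k\le\sqrt2\varsigma$.

The function $F_k$ is $(2\varsigma/\sqrt{n_k})$-Lipschitz, so $\Pr(F_k>6\varsigma)\le e^{-2n_k}\le n^{-2}$. By (A2), $\max_kF_k/n_k=o_P(\lambda_*)$. Together with (A3), this shows that

$$\Pr\{\text{every group has a flow of size less than }(1+\varepsilon)\lambda_*\}\to1. \tag{A4}$$

Lemma A.1(a) gives the lower bound on $\Pr(\mathcal L_\lambda)$. If $P_\lambda$ is strictly increasing on $[0,a\lambda]$, Lemma A.1(b) shows that $\mathcal L_\lambda$ forces $\widehat b\ge a\lambda$. The law of $\widehat b$ has no atoms, so the matching upper bound follows.

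*Part (iii).* If $Z$ is Gaussian with any mean and covariance $S$, then $\mathbb Ee^{-y\|Z\|^2}\le\det(I+2yS)^{-1/2}\le(2y\operatorname{tr}S)^{-1/2}$. Taking $y=1/(2x^2)$ gives $\Pr(\|Z\|\le x)\le x\sqrt{e/\operatorname{tr}S}$. Apply this to each contrast, with $S=v_{kl}\Sigma$, and use (4). ∎

### A.2 Proof of Theorem 3.2

Rescale so that $\sigma=1$. This changes $\gamma_n$ by a fixed factor, which does not affect the argument. In the two lemmas below, implied constants depend only on $\kappa_0$ and $\bar K$.

For a partition $\psi'$ into $K'\le\bar K$ groups, write $W',H',\Gamma'$ for the corresponding matrices. Condition 3.4(a) gives $\Gamma'\succeq\kappa_0W'^\top W'$. Thus $H'-H_X$ is a projection of rank $K'$. Also $v_{kl}\asymp1/n$, so the $b_{kl}$ are comparable with each other. With $J=n+\sqrt{nq}$, definition (6) gives

$$\frac{\eta b_{kl}^4}{8(b_{kl}^2+qv_{kl})}=\log n,\qquad nb_{kl}^2\gtrsim J\sqrt{\log n}. \tag{A5}$$

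Put $S(\psi')=\|(I-H')C^0\|_F^2$ and $\hat s=\mathrm{RSS}(\psi)/(n-p-K)$.

**Lemma A.3** (a) With probability tending to one, $\|EE^\top-(\operatorname{tr}\Sigma)I\|_2=O(J)$ and, for all such $\psi'$,

$$\tfrac12S(\psi')-O(J)\le\mathrm{RSS}(\psi')-\mathrm{RSS}(\psi)+(K'-K)\hat s\le2S(\psi')+O(J).$$

(b) If $K'\le K$ and $S(\psi')<\kappa_0mb_n^2/4$, then $K'=K$. After its groups are renamed, $\psi'$ has at most $4S(\psi')/(\kappa_0b_n^2)$ wrong labels.

*Proof.* (a) The operator norm bound follows from the chi-square bound with $y=3n$ and a net. It implies $\hat s=\operatorname{tr}\Sigma+O(J)$. Next,

$$\mathrm{RSS}(\psi')-\mathrm{RSS}(\psi)=S(\psi')+2\langle(I-H')C^0,E\rangle+\operatorname{tr}\{(H-H')EE^\top\}.$$

The matrix $H-H'$ has trace $K-K'$ and nuclear norm at most $2\bar K$. So the last term is $(K-K')\hat s+O(J)$.

The middle term is centered Gaussian with variance at most $4S(\psi')$. By a union bound over at most $\bar K^n$ partitions, its absolute value is $O(\sqrt{nS(\psi')})\le S(\psi')/2+O(n)$.

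(b) We have $S(\psi')=\|M(C^0-C')\|_F^2$ for some $C'$ whose rows are constant on the groups of $\psi'$. By Condition 3.4(a), $S(\psi')\ge\kappa_0\|C^0-C'\|_F^2$.

Call $i$ close if $\|c_i'-c_i^0\|<b_n/2$. At most $4S(\psi')/(\kappa_0b_n^2)<m$ indices are not close, so each true group has a close member. Close members of different true groups lie in different groups of $\psi'$. Since $K'\le K$, this gives a bijection between the groups under which every close index is correctly labeled. ∎

The next lemma supplies the exact constant. Its proof studies a weighted sum of the gains from correcting each wrong label separately.

**Lemma A.4** There is $\delta>0$, depending only on $\kappa_0,\bar K,\omega$, such that the following holds under (7) with probability tending to one. Every labeling with between $1$ and $\delta n$ wrong labels has a wrong label whose correction lowers RSS by an amount $\gtrsim\varepsilon b_n^2$.

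*Proof.* Let $\rho=\min_{k\ne l}\|\alpha_k^0-\alpha_l^0\|/b_{kl}\ge1+\varepsilon$. Fix $W'$ whose wrong labels form a set $\mathcal I$ of size $s\le\delta n$, where $\delta\le\kappa_0/2$ will be chosen small. If $i\in\mathcal I$ has label $l$ in place of $k$, put

$$D_i=\iota_i(\iota_l-\iota_k)^\top,\quad d_i=\|\alpha_k^0-\alpha_l^0\|^2,\quad v_i=v_{kl},\quad \beta_i=\rho^2b_{kl}^2,\quad t_i=\frac{\beta_i}{4(\beta_i+qv_i)} .$$

Then $d_i\ge\beta_i\gtrsim b_n^2$ and $t_i\asymp\bar t:=\max_jt_j\le1/4$. Sums over $i$ run over $\mathcal I$. By (A5),

$$\Lambda:=\frac\eta2\sum_it_i\beta_i\ge s\rho^2\log n\ge(1+2\varepsilon)s\log n .$$

Let $H_i$ project onto the columns of $(W'-D_i,X)$, and let $\mathrm{RSS}_i$ be the corresponding residual sum of squares. Put

$$N_i=H'-H_i,\qquad A=\sum_it_iN_i,\qquad T=\langle Y,AY\rangle=\sum_it_i\{\mathrm{RSS}_i-\mathrm{RSS}(\psi')\}.$$

The matrix $A$ is symmetric, with $\operatorname{tr}A=0$ and $AX=0$. Write $D=\sum_iD_i=W'-W$, $D_t=\sum_it_iD_i$ and $\theta=\omega(s/n)+\sqrt{s/n}$.

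*Step 1: perturbation bounds.* We have $\Gamma'\succeq(\kappa_0^2n/2)I$. The columns of $MW'\Gamma'^{-1/2}$ are an orthonormal basis for the range of $H'-H_X$. For any other labeling $W''$ with $K$ groups, $H'$ and $H''$ have equal rank, so

$$\|H'-H''\|_F^2=2\|(I-H'')H'\|_F^2=2\|(I-H'')(W'-W'')\Gamma'^{-1/2}\|_F^2 .$$

Together with $\|\Gamma'-\Gamma\|_2\lesssim\sqrt{sn}$, this yields

$$\|H'-H\|_F\lesssim\sqrt{s/n},\qquad\|N_i\|_F\lesssim n^{-1/2},\qquad\|\Gamma'^{-1}-\Gamma^{-1}\|_2\lesssim n^{-1}\sqrt{s/n}. \tag{A6}$$

Since $N_iW'=(I-H_i)W'=(I-H_i)D_i$, we have

$$AW'=(I-H)D_t+(H-H')D_t+\sum_it_iN_iD_i .$$

For any matrix $G$ with $K$ rows, $\sum_it_i\|D_iG\|_F\le\sqrt s\|D_tG\|_F$. Therefore

$$\|AW'G-(I-H)D_tG\|_F\lesssim\theta\|D_tG\|_F. \tag{A7}$$

By Condition 3.4(b), the principal submatrix of $I-H$ on $\mathcal I$ is within $\theta$ of $\eta I$ in operator norm.

*Step 2: the size of $A$.* The identity $H_i^2=H_i$ gives $N_i=H'N_i+N_iH'-N_i^2$. Hence $A=H'A+AH'-\sum_it_iN_i^2$. Taking the inner product with $A$ gives

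$$\|A\|_F^2\le2\|AH'\|_F^2+O(\bar ts/n)\|A\|_F .$$

By $AX=0$, (A6) and (A7),

$$\|AH'\|_F^2=\|AW'\Gamma'^{-1/2}\|_F^2=(1+O(\theta))\,\eta\sum_it_i^2v_i .$$

Since $\sum_it_i^2v_i\asymp\bar t^2s/n$, it follows that

$$\|A\|_F^2\le2(1+O(\theta))\,\eta\sum_it_i^2v_i,\qquad\|A\|_2\lesssim\theta\bar t. \tag{A8}$$

*Step 3: the mean.* Let $\mu=\mathbb EY$. Then $A\mu=AW'\alpha^0-AD\alpha^0$, so (A7) and (A8) give

$$\|A\mu\|_F^2=(1+O(\theta))\,\eta\sum_it_i^2d_i .$$

Put $\Phi=\eta\sum_it_id_i$ and expand

$$\langle\mu,A\mu\rangle=\langle W'\alpha^0,AW'\alpha^0\rangle-2\langle D\alpha^0,AW'\alpha^0\rangle+\langle D\alpha^0,AD\alpha^0\rangle .$$

The first inner product equals $\sum_it_i(I-H_i)_{ii}d_i=(1+O(\theta))\Phi$. The second is $(1+O(\theta))\Phi$ by (A7), because $\|D\alpha^0\|_F\|D_t\alpha^0\|_F\lesssim\Phi$. The third is $O(\theta)\Phi$ by (A8). Thus $\langle\mu,A\mu\rangle=-(1+O(\theta))\Phi$.

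*Step 4: the tail.* Rotate the responses so that $\Sigma$ is diagonal. The columns $y$ of $Y$ are then independent, each with a law $N(u,\varsigma^2I)$ where $\varsigma\le1$. For small $\delta$ we have $\|A\|_2<1/2$, and

$$\log\mathbb Ee^{y^\top Ay}=u^\top Au+2\varsigma^2u^\top A(I-2\varsigma^2A)^{-1}Au-\tfrac12\log\det(I-2\varsigma^2A).$$

Use $\operatorname{tr}A=0$ and $-\log(1-x)\le x+x^2/\{2(1-|x|)\}$, and sum over columns. For a constant multiple $\theta'$ of $\theta$,

$$\begin{aligned}\log\mathbb Ee^T&\le\langle\mu,A\mu\rangle+\frac{2\|A\mu\|_F^2+q\|A\|_F^2}{1-2\|A\|_2}\\&\le\eta\sum_i\{-(1-\theta')t_id_i+2(1+\theta')t_i^2(d_i+qv_i)\}.\end{aligned}$$

Choose $\delta$ so that $\theta'\le1/6$. The coefficient of each $d_i$ is then negative, so we may replace $d_i$ by $\beta_i$. This gives $\log\mathbb Ee^T\le-(1-3\theta')\Lambda$, and hence

$$\Pr(T\ge-\varepsilon\Lambda/4)\le n^{-s(1+2\varepsilon)(1-3\theta'-\varepsilon/4)} .$$

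There are at most $(enK/s)^s$ labelings with $s$ errors. For $s\le n^{7/8}$ we have $\theta'=o(1)$, and their total probability is at most $(eKn^{-\varepsilon})^s$ for large $n$. For $s>n^{7/8}$ it is at most $(eKn^{1/8}n^{-1/4})^s$. The sum over $s$ tends to zero.

Outside these events, $T<-(\varepsilon\eta/8)\sum_it_i\beta_i$. So some $i$ has $\mathrm{RSS}(\psi')-\mathrm{RSS}_i>\varepsilon\eta\beta_i/8$. ∎

We now prove the theorem on the events of the two lemmas. Suppose the rows of $C$ induce the partition $\psi'$. By Lemma A.3(a),

$$\mathrm{IC}(C,B)-\mathrm{IC}(\widehat C^{\rm or},\widehat B^{\rm or})\ge\frac{S(\psi')/2-O(J)}{n-p-K'}+(K'-K)\gamma_n ,$$

where $\gamma_n\asymp(J/n)\log\log n$. For large $n$ the right side is positive if $K'>K$. It is also positive if $K'<K$, because Lemma A.3(b) and (A5) then give $S(\psi')\gtrsim J\sqrt{\log n}$.

Now let $K'=K$ and $\mathrm{RSS}(\psi')\le\mathrm{RSS}(\psi)$. Then $S(\psi')=O(J)=o(nb_n^2)$, so $\psi'$ has $o(n)$ wrong labels. If it had any, repeated use of Lemma A.4 would give $\mathrm{RSS}(\psi')>\mathrm{RSS}(\psi)$. Hence $\psi'=\psi$. The least squares fit for $\psi$ is unique, so the oracle estimator is the unique minimizer of IC.

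Finally, projecting each estimated contrast on the true one gives $\widehat b\ge b_n-O_P(n^{-1/2})$. Gaussian concentration gives $\lambda_*=O(\sqrt{\operatorname{tr}\Sigma\,\log n}/n)$, so Theorem 3.1(iii) gives $\Pr(\widehat b>2a\lambda_*)\to1$. The claims about local minimality follow from (A4) and Lemma A.1(a). ∎

### A.3 Proof of Theorem 3.3

Take $\sigma=1$. Write $v=v_{kl}$, $\ell=\iota_l-\iota_k$, $h=\Gamma^{-1}\ell/v$ and $\beta=(1-\varepsilon/2)b_{kl}$. Then $\ell^\top h=1$, $\|MWh\|^2=1/v$ and $\|h\|=O(1)$.

*The prior.* Fix $\mathcal I\subset\psi_k$ of size $\lfloor n/\log n\rfloor$. Let $\xi$ be uniform on the binary vectors supported in $\mathcal I$. Let $\vartheta$ be independent of $\xi$ and uniform on the unit sphere of $\mathbb R^q$. Put

$$W_\xi=W+\xi\ell^\top,\qquad u_\xi=MW_\xi h=M(Wh+\xi),\qquad\bar u_\xi=u_\xi/\|u_\xi\| .$$

Uniformly in $\xi$, $\|u_\xi\|^2=(1+o(1))/v$. Take the labeling $W_\xi$ and the parameters

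$$\alpha=\bar\alpha+\frac{\beta}{\sqrt v\|u_\xi\|}h\vartheta^\top,\qquad B=-(X^\top X)^{-1}X^\top W_\xi\alpha .$$

Here $\bar\alpha$ is fixed, with rows $k$ and $l$ equal to zero. Its other rows are separated from zero and from each other by a large multiple of $b_{kl}$. Since $\|\alpha_k-\alpha_l\|=(1+o(1))\beta$, the prior is supported in $\Theta_{kl}$ for large $n$.

*The Bayes rule.* Because $W_\xi\bar\alpha=W\bar\alpha$,

$$Y_0:=Y-MW\bar\alpha=\beta v^{-1/2}\bar u_\xi\vartheta^\top+E .$$

The posterior of $\xi$ is proportional to $\mathbb E_\vartheta\exp(\beta v^{-1/2}\bar u_\xi^\top Y_0\vartheta)$. This is a strictly increasing function of $\|Y_0^\top\bar u_\xi\|$.

The oracle estimator determines $\xi$ almost surely. The average success probability of any estimator is therefore at most the probability that the true $\xi$ maximizes $\|Y_0^\top\bar u_\xi\|$. We show that this tends to zero, uniformly given $(\xi,\vartheta)$.

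*A better neighbor.* Write $\bar u=\bar u_\xi$, and let $\xi^i$ be $\xi$ with coordinate $i\in\mathcal I$ flipped. The component of $u_{\xi^i}$ orthogonal to $\bar u$ is $\pm(M-\bar u\bar u^\top)\iota_i$, where

$$M-\bar u\bar u^\top=(I-H)+(H-H_X)-\bar u\bar u^\top .$$

Discard the indices at which $H-H_X$ or $\bar u\bar u^\top$ has a diagonal entry above $n^{-1/2}$. There are at most $(K+1)\sqrt n$ of them. On the remaining indices, Condition 3.4(b) shows that the projection $M-\bar u\bar u^\top$ has entries $\eta\mathbf 1\{i=j\}+o(1)$. Hence, uniformly over these indices,

$$\bar u_{\xi^i}=\sqrt{1-s_i^2}\,\bar u+s_if_i,\qquad s_i=(1+o(1))\sqrt{\eta v},$$

where the $f_i$ are unit vectors orthogonal to $\bar u$, with $f_i^\top f_j=o(1)$ for $i\ne j$.

Let $T=Y_0^\top\bar u\sim N(\beta v^{-1/2}\vartheta,I)$ and $\zeta_i=E^\top f_i$. The family $(\zeta_i)$ is independent of $T$. With $Z_i=T^\top\zeta_i/\|T\|$,

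$$\|Y_0^\top\bar u_{\xi^i}\|^2-\|T\|^2=s_i\Big\{2\sqrt{1-s_i^2}\,\|T\|Z_i-s_i(\|T\|^2-\|\zeta_i\|^2)\Big\}. \tag{A9}$$

We have $\|T\|^2=\beta^2/v+q+O_P(\beta/\sqrt v+\sqrt q)$. With probability tending to one, $\min_i\|\zeta_i\|^2\ge q-\sqrt{8q\log n}$. By (A5), all these error terms are negligible compared with $\beta^2/v$.

Given $T$, the $Z_i$ are $n^{1-o(1)}$ standard normal variables with correlations $o(1)$. Slepian's inequality gives $\max_iZ_i\ge(1-o_P(1))\sqrt{2\log n}$. At the maximizing index, the braces in (A9) are therefore at least

$$v^{-1/2}\Big\{(1-o_P(1))\sqrt{8(\beta^2+qv)\log n}-(1+o_P(1))\sqrt\eta\,\beta^2\Big\}.$$

By (A5), $\eta\beta^4\le(1-\varepsilon/2)^2\,8(\beta^2+qv)\log n$. So (A9) is positive with probability tending to one. ∎

The upper and lower bounds concern the same partitions. By (A6), every partition in $\Theta_{kl}$ has thresholds within a factor $1+o(1)$ of those of $\psi$. It also satisfies Condition 3.4, with $\kappa_0/2$ in place of $\kappa_0$ and $\omega(t)+O(\{\log(e/t)\}^{-1/2})$ in place of $\omega(t)$.

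### A.4 Proof of Proposition 3.1

By Theorem 3.2, it suffices to show that the run with $K'=K$ ends at $\psi$. Put $G=M_1\bar C\bar C^\top M_1$, which has rank at most $K$. Since $\mathbb E\|\bar CE^\top\|_F^2\le\sigma^2n\|\bar C\|_F^2$, Lemma A.3(a) gives

$$r:=\|M_1YY^\top M_1-G-(\operatorname{tr}\Sigma)M_1\|_2=O_P(J+\sqrt n\|\bar C\|_F)=o_P(nb_n^2).$$

By Weyl's inequality on the range of $M_1$, the eigenvalues $l_{K+1},\dots,l_{n-p-1}$ are within $r$ of $\operatorname{tr}\Sigma$. Hence $\|FF^\top-G\|_2\le4r$, and

$$\|FF^\top-\bar C\bar C^\top\|_2\le4r+2\sqrt\kappa\|\bar C\|_F^2 .$$

Let $\psi^{(0)}$ be the output of Step 1. Let $\Pi_0$ and $\Pi$ project onto the vectors constant on the groups of $\psi^{(0)}$ and $\psi$. Using a random member of a group as its center doubles its sum of squares on average. Therefore $\|(I-\Pi_0)F\|_F^2\le2\|(I-\Pi)F\|_F^2$.

Now $(I-\Pi)\bar C=0$, and $FF^\top-\bar C\bar C^\top$ has rank at most $2K$. Thus

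$$S(\psi^{(0)})\le\|(I-\Pi_0)\bar C\|_F^2\le6K\|FF^\top-\bar C\bar C^\top\|_2\le(12\bar KL\sqrt\kappa+o_P(1))\,nb_n^2 .$$

For small $\kappa$, Lemma A.3(b) shows that $\psi^{(0)}$ has $K$ groups. Every later iterate $\psi'$ has smaller RSS, so $S(\psi')\le4S(\psi^{(0)})+O(J)$. For small enough $\kappa$, all iterates therefore have at most $\delta n$ wrong labels.

By Lemma A.4, each move lowers RSS by an amount $\gtrsim\varepsilon b_n^2$ until $\psi$ is reached. The initial excess over the minimum $\mathrm{RSS}(\psi)$ is $O(nb_n^2)$. So the run reaches $\psi$ in $O(n/\varepsilon)$ moves and stops there. ∎

### A.5 Proof of Proposition 3.2

Suppose the oracle estimator is a global minimizer for some $\lambda$, and put $\tau=P_\lambda(a\lambda)$. By Lemma A.1(b), its criterion value is $\mathrm{RSS}(\psi)/2+\tau\sum_{k<l}n_kn_l$. The pair $(C,B)=(Y,0)$ has value at most $\tau\binom n2$. Hence $\mathrm{RSS}(\psi)\le\tau n\max_kn_k$.

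Let $(k,l)$ attain $\widehat b$. Refitting under the constraint $\alpha_k=\alpha_l$ raises the loss by $\widehat b^2/(2v_{kl})$ and lowers the penalty by at least $\tau n_kn_l$. By (4),

$$\widehat b^2\ge2\tau v_{kl}n_kn_l\ge4\tau m\ge\frac{4m\,\mathrm{RSS}(\psi)}{n\max_kn_k}.$$

The two ends of this chain do not involve $\lambda$. We have $\mathrm{RSS}(\psi)=(1+o_P(1))\eta n\operatorname{tr}\Sigma$ and $\widehat b\le b_n+O_P(\sqrt{\operatorname{tr}\Sigma/n})$. Under the assumed bound on $b_n$, the inequality between the two ends has probability tending to zero. ∎

### A.6 Proof of Proposition 4.1

Replacing $X$ by $X\Omega^{-1/2}$ changes no column space, so take $\Omega=I$. Then $X=W\nu+Z$, where $\nu$ has rows $\nu_k$ and $Z$ is standard Gaussian. With probability tending to one, $\|X\|_2=O(\sqrt n)$. The case $p=0$ needs only the deterministic parts of what follows.

*Condition 3.4(a).* We use Proposition A.3 of Ref. [17]. For an $N\times p$ standard Gaussian matrix with $N\ge p\ge2$, it implies that the least singular value is at most $x$ with probability at most

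$$\{e\sqrt Nx/(N-p+1)\}^{N-p+1}.$$

If $p=1$, append a column before applying this bound.

Let $\Pi'$ project onto the vectors constant on a refinement of $\psi$ with $d\le\bar K^3$ cells. There are at most $\bar K^{3n}$ such refinements, and $(I-\Pi')X=(I-\Pi')Z$. Apply the bound with $N=n-d$ and $x$ a small multiple of $\sqrt n$. With probability tending to one, for all $\Pi'$ and all $g\in\mathbb R^p$,

$$\|(I-\Pi')Xg\|\gtrsim\sqrt n\|g\|\gtrsim\|Xg\| .$$

If $u$ has at most $\bar K^2$ distinct entries, then $\Pi'u=u$ for some $\Pi'$. Hence $\|Xg\|\lesssim\|u-Xg\|$, and so $\|u\|\lesssim\|u-Xg\|$. Minimizing over $g$ proves (a).

*Condition 3.4(b).* Let $\Pi$ project onto the columns of $W$. Then $I-H$ is a uniformly random projection of rank $n-K-p$ inside the range of $I-\Pi$. Put $\eta'=(n-K-p)/(n-K)=\eta+O(1/n)$. For a fixed unit vector $u$, concentration on the sphere [14] gives

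$$\Pr\big(|u^\top\{I-H-\eta'(I-\Pi)\}u|>x\big)\le2e^{-\kappa_3nx^2},$$

with an absolute constant $\kappa_3>0$.

Take a net of $9^s$ points on each of the $\binom ns$ supports. Let $x$ be a large multiple of $\sqrt{(s/n)\log(en/s)}$. The total failure probability is at most $\sum_s2(en/s)^{-s}\to0$. Since $\|\Pi u\|^2\le s/m$ for $s$-sparse unit vectors, (b) holds with $\omega(t)$ a multiple of $\sqrt{t\log(e/t)}$.

*The remaining claims.* Let $g$ be the difference of the sample covariate means of groups $k$ and $l$, and put $S=Z^\top(I-\Pi)Z$. Block inversion gives $v_{kl}=1/n_k+1/n_l+g^\top S^{-1}g$. The Wishart matrix $S$ is independent of $g$, so $\|g\|^2/(g^\top S^{-1}g)\sim\chi^2_{n-K-p+1}$. Also $\|g\|^2=\Delta_{kl}^2+p(1/n_k+1/n_l)+o_P(1)$. Therefore

$$\eta v_{kl}=\frac1{n_k}+\frac1{n_l}+\frac{\Delta_{kl}^2}{n}+o_P(1/n),$$

which proves (8).

If the $\nu_k$ are equal, $I-M_1$ acts on $\mathbf 1^\perp$ as a uniformly random projection of rank $p$. Applying concentration on the sphere to the at most $K$ left singular vectors of $\bar C$ proves the last assertion. ∎
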